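# Residual Entropy and the Exact Limits of Estimation and Variable Selection with Proportionally Many Predictors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study linear regression with $p/n\to\kappa$ and independent, identically distributed sub-Gaussian design entries. The errors are independent of the design and form an unknown stationary ergodic sequence with a finite logarithmic moment and a finite entropy rate. Let $g(v)$ be their entropy rate after normal noise of variance $v$ is added. Outside a countable set of values of $\kappa$, we prove three results. (i) For $\kappa<1$, the asymptotic minimax risk under squared loss, truncated at a level that is then sent to infinity, is the minimizer of $g(v)-(\kappa/2)\log v$. One minimum entropy estimator attains it for every such error law. (ii) If the rescaled coefficients form an unknown stationary ergodic sequence with a finite fourth moment, a penalized version attains the Bayes risk of an oracle who knows both laws. (iii) If these coefficients are independent and sparse and the limiting risk is positive, the estimator yields normal scores on which no selection rule can improve. The estimators require exponential computing time.

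*Key words:* adaptive estimation, dependent errors, entropy inequality, heavy tails, minimax risk, proportional asymptotics, variable selection

## 1. Introduction

Adding an independent variable to the regression error increases its entropy. Chen *et al.* (2014) turned this inequality into a method by minimizing a kernel estimate of the entropy of the residuals, with or without a penalty. For a fixed number of predictors and independent errors with a regular density, they showed that the method estimates and selects as well as if that density were known. They closed by asking what happens when the number of predictors grows.

The question changes character when $p$ is proportional to $n$. In general the coefficients can no longer be estimated consistently, the residuals do not approximate the errors, and the Fisher information bound is out of reach. Classical adaptive estimation (Bickel, 1982) and score matching (Feng *et al.*, 2024) concern fixed $p$. The finite-sample bounds of Compton & Schramm (2026) allow growing $p$. They cover independent errors from mixtures of symmetric log-concave laws and lose logarithmic factors.

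Exact results in the proportional regime have mostly treated the error law as known. Bean *et al.* (2013) derived the best convex M-estimator for a given log-concave law; see also Donoho & Montanari (2016). Reeves & Pfister (2019) computed the Bayes risk for normal errors. The closest work is that of Barbier *et al.* (2019), who computed it for independent coefficients and general independent errors, with both laws known. Truong (2020) treated Markov coefficients by the non-rigorous replica method. Unknown coefficient laws have been studied for almost lossless recovery (Jalali & Poor, 2017) and under normal errors (Fan *et al.*, 2023).

We show that the entropy curve behind the inequality of Chen *et al.* determines the exact limits of estimation and selection, and that these limits can be reached without knowing either law. The design has independent, identically distributed (i.i.d.) sub-Gaussian entries. The errors may be any stationary ergodic sequence with a finite logarithmic moment and a finite entropy rate. No mixing rate, symmetry, shape constraint, variance or Fisher information is needed.

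Theorem 1 gives the minimax risk for $p/n\to\kappa<1$. Theorem 2 gives the Bayes risk for stationary ergodic coefficients with four moments. Both use truncated squared loss and are exact outside a countable set of ratios $\kappa$. For i.i.d. sparse coefficients and positive limiting risk, Theorem 3 reduces variable selection to a normal means problem with an explicit signal-to-noise ratio.

Section 2 defines the limits and the estimators. Section 3 states the theorems and compares efficiencies, and Section 4 discusses limitations. The conditions, lemmas and proofs are in the Appendix.

## 2. The penalized entropy criterion

The model is

$$Y=X\beta+\epsilon,\qquad Y\in\mathbb R^n,\quad\beta\in\mathbb R^p,\quad p/n\to\kappa. \tag{1}$$

The rows of $X$ are $X_i^\top$, and its entries have mean 0 and variance 1. Any intercept is absorbed in the errors. We write $|\cdot|$ for the Euclidean norm, $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. The symbols $Z$ and $N$ denote standard normal variables or vectors, independent of everything else. The loss is

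$$L_c(b)=\min\{|b-\beta|^2,c\}.$$

We consider two settings. In the *unrestricted* setting, $\beta$ is any vector and $\kappa<1$. In the *structured* setting, $\kappa$ is any positive number and $\beta_j=\theta_j/\sqrt d$, where $d/p\to1$ and $(\theta_j)$ is stationary and ergodic. This includes sparse coefficients and coefficients that occur in clusters.

### 2.1. The criterion for known distributions

Define

$$g(v)=\lim_{n\to\infty}\frac1n h(\epsilon+\sqrt v Z),\qquad v\ge0. \tag{2}$$

For a normal design, $g(v)$ is the entropy rate of the residuals $Y-Xb$ at a fixed $b$ with $|b-\beta|^2=v$. The limit exists by subadditivity. By de Bruijn's identity (Stam, 1959), $g$ is concave and non-decreasing. Since $g(v)\ge\frac12\log(2\pi ev)$, it is strictly increasing. In particular $g(v)>g(0)$, which is the entropy inequality in our setting. Continuity at 0 follows from Lemma 1.

In the unrestricted setting, put $R(v)=-\frac12\log v$. In the structured setting, put

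$$R(v)=\sup_{s\ge0}\Big\{\iota(s)-\frac{sv}2\Big\},\qquad \iota(s)=\lim_{p\to\infty}\frac1pI(\theta;\sqrt s\,\theta+N),$$

where $\theta=(\theta_1,\dots,\theta_p)$. Let $v_-(\kappa)$ and $v_+(\kappa)$ be the smallest and largest minimizers of

$$g(v)+\kappa R(v),\qquad v\ge0. \tag{3}$$

They exist because (3) is lower semicontinuous and tends to infinity with $v$.

Suppose that $v$ and $v'$ are minimizers for $\kappa<\kappa'$. Dividing the two optimality inequalities by $\kappa$ and $\kappa'$ and adding them gives $(1/\kappa-1/\kappa')\{g(v)-g(v')\}\le0$, so $v\le v'$. Hence $v_-=v_+$ for all but countably many $\kappa$. We then write $v^*$ for the common value. By lower semicontinuity, a limit of minimizers is a minimizer, so

$$\lim_{\kappa'\downarrow\kappa}v_-(\kappa')=v_+(\kappa). \tag{4}$$

### 2.2. The criterion for unknown distributions

We replace the unknown densities by a universal mixture, a device from data compression (see Ryabko, 2009). Let $\chi_k$ be the density of $k$ independent standard Cauchy variables. Let $\mathcal C_k$ be a countable set of compactly supported Lipschitz functions that is uniformly dense among the compactly supported continuous functions on $\mathbb R^k$. Enumerate as $r_1,r_2,\dots$ all densities proportional to $\chi_ke^{\varphi}$, with $k\ge1$ and $\varphi\in\mathcal C_k$.

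Extend $r_j$ to a density $r_j^{(n)}$ on $\mathbb R^n$ by using independent consecutive blocks, with Cauchy factors for the leftover coordinates. Set

$$q_n=\sum_{j\ge1}2^{-j}r_j^{(n)}.$$

From $n$ observations we form a distribution $\nu$ on $\mathbb R^p$. In the structured setting it is a normalized penalized likelihood,

$$\nu(db)\propto q_n(Y-Xb)\,q_p(\sqrt p\,b)\,db. \tag{5}$$

In the unrestricted setting, let $\tilde b$ be the centroid of the set of least absolute deviation (LAD) estimates. Let $\nu$ be the average, over $r=1,\dots,n$, of the distributions

$$\nu_r(db)\propto q_n(Y-Xb)\,1\{|X(b-\tilde b)|\le r\sqrt n\}\,db. \tag{6}$$

If $X$ has rank less than $p$ in this setting, take $\nu$ to be the point mass at 0.

The distribution $\nu$ only supplies candidates. We choose among them by the quadratic kernel entropy of held-out residuals (Erdogmus & Principe, 2002). For a set $S$ of $m$ rows and a bandwidth $H$, this entropy is $-\log V_{S,H}(b)$, where

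$$V_{S,H}(b)=\frac1{m^2}\sum_{i\ne j\in S}\exp\Big[-\frac{\{(y_i-X_i^\top b)-(y_j-X_j^\top b)\}^2}{2H^2}\Big].$$

### 2.3. Construction and tuning

Let $S_0$ be the last $\lfloor\sqrt n\rfloor$ rows. Carry out Steps 1 and 2 for $\ell=2,\dots,\lfloor\log n\rfloor$.

*Step 1.* Let $S_\ell$ be the $\lfloor n/\ell\rfloor$ rows preceding $S_0$, and form $\nu$ from the rows before $S_\ell$. Draw $\ell$ batches, each of $\lceil\exp(n/\ell^8)\rceil$ independent points from $\nu$.

*Step 2.* List all averages of $\ell$ points, one from each batch. Let $b_\ell$ be the first member of the list that maximizes $V_{S_\ell,\ell}$.

*Step 3.* Let $\hat\beta$ be the first $b_\ell$ that maximizes $V_{S_0,\log n}$.

We denote the result by $\hat\beta^{\rm ME}$ (minimum entropy) when (6) is used, and by $\hat\beta^{\rm PME}$ (penalized minimum entropy) when (5) is used.

For selection, we calibrate against artificial null predictors, as in Wu *et al.* (2007) and Weinstein *et al.* (2017). Discard the last $\lfloor\sqrt n\rfloor$ observations, and use their design entries to fill $r=\lfloor n^{1/3}\rfloor$ extra columns for the remaining rows. Shuffle all the columns at random and compute $\hat\beta^{\rm PME}$. Let $k_j$ be the number of artificial columns whose estimate is below that of the original column $j$. With $\Phi$ the standard normal distribution function, define

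$$z_j=\Phi^{-1}\{(k_j+1)/(r+2)\},\qquad j=1,\dots,p. \tag{7}$$

None of these constructions uses the law of the errors, the coefficients or the design.

## 3. Asymptotic properties

### 3.1. The minimum entropy estimator

**Theorem 1.** *Assume conditions* (a) *and* (b) *of the Appendix, with $\kappa<1$. Let $v_-$ and $v_+$ be the extreme minimizers of $g(v)-(\kappa/2)\log v$. Then*

$$\lim_{c\to\infty}\liminf_{n\to\infty}\ \inf_{\check\beta}\sup_{\beta\in\mathbb R^p}EL_c(\check\beta)\ge v_-,$$

*where the infimum is over all estimators, including those that use the law of the errors. For every $c<\infty$,*

$$\limsup_{n\to\infty}\sup_{\beta\in\mathbb R^p}EL_c(\hat\beta^{\rm ME})\le v_+.$$

*The two bounds coincide for all but countably many $\kappa$.*

*Remark 1.* The estimator is equivariant under invertible linear maps of the predictors. Theorem 1 therefore holds for the design $X\Sigma^{1/2}$, with any unknown positive definite $\Sigma$, when the error is measured by $(b-\beta)^\top\Sigma(b-\beta)$.

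### 3.2. The penalized minimum entropy estimator

Here $v_\pm$ are the extreme minimizers of (3) in the structured setting, and expectations also average over $\beta$.

**Theorem 2.** (*Oracle estimation*) *Assume conditions* (a)–(c). *For every $c<\infty$,*

$$\liminf_{n\to\infty}E|\beta-E(\beta\mid X,Y)|^2\ge v_-,\qquad \limsup_{n\to\infty}EL_c(\hat\beta^{\rm PME})\le v_+.$$

*If $v_-=v_+$, then the Bayes risk tends to $v^*$, and $|\hat\beta^{\rm PME}-E(\beta\mid X,Y)|\to0$ in probability.*

**Theorem 3.** (*Oracle selection*) *Assume conditions* (a)–(c). *Suppose that the $\theta_j$ are i.i.d. with $0<P(\theta_1=0)<1$, and that $v_-=v_+=v^*>0$. Then $g$ is differentiable at $v^*$. Put $s^*=2g'(v^*)/\kappa$ and $\zeta=\sqrt{s^*}\,\theta_1+N$.*

(i) *Normal scores. The empirical distribution of $(\theta_j,1\{\theta_j=0\},z_j)$, $j\le p$, converges weakly in probability to the law of $(\theta_1,1\{\theta_1=0\},\zeta)$.*

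(ii) *Optimality. Charge $c>0$ for each null variable selected and 1 for each non-null variable omitted. For any selection rule, even one that uses both laws, the expected cost divided by $p$ has lower limit at least*

$$E\min\{cP(\theta_1=0\mid\zeta),\,P(\theta_1\ne0\mid\zeta)\}.$$

*This limit is attained by selecting the variables whose $z_j$ lies outside a fixed interval, which may be empty or unbounded.*

*Remark 2.* In the sense of (i), $z_j$ behaves like $N(\sqrt{nJ^*}\beta_j,1)$ with $J^*=2g'(v^*)$. This is the Fisher information rate of the errors after normal noise of variance $v^*$ has been added. A normal reduction of this kind was predicted by Guo & Verdú (2005) for known laws and normal errors. The interval in (ii) is that of the normal means problem, and depends on $c$ and the law of $\sqrt{s^*}\theta_1$. The condition $v^*>0$ holds whenever $\theta_1$ is not discrete, because then $R(0)=\infty$.

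### 3.3. Efficiency comparisons

We return to the unrestricted setting. Since $g$ is concave, it is differentiable at each minimizer of (3), and

$$2v\,g'(v)=\kappa. \tag{8}$$

For independent errors, $2g'(v)$ is the Fisher information of $\epsilon_1+\sqrt vZ$, and (8) is the equation of Bean *et al.* (2013). Theorem 1 identifies which of its roots is the limit for all estimators.

*Few predictors.* As $\kappa\to0$, (8) gives $v_\pm/\kappa\to1/\{2g'(0+)\}$. For independent errors with Fisher information $I_f$, the limit is $1/I_f$. This is the constant that Chen *et al.* (2014) obtained for regular densities with full support. For truncated normal errors, $I_f=\infty$ and the limit is 0.

*Normal distribution.* Let the errors be stationary normal with variance $\sigma^2$. Suppose that their spectral density $f$, scaled to have average $\sigma^2$, has an integrable logarithm. Then (8) reads

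$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{v}{f(x)+v}\,dx=\kappa.$$

White noise gives the least squares risk $\sigma^2\kappa/(1-\kappa)$. By Jensen's inequality, every other spectrum gives a strictly smaller value.

*Standard Cauchy distribution.* Condition (b) holds for independent Cauchy errors, so $v_+$ is finite. Stam's inequality $1/\{2g'(v)\}\ge1/I_f+v$, with $I_f=1/2$, gives $v_-\ge2\kappa/(1-\kappa)$. Hence no estimator reaches the fixed-dimension value $2\kappa$.

*Contaminated normal distribution.* Let the errors be independent with law $(1-\alpha)N(0,\sigma^2)+\alpha N(0,1)$, where $\sigma\le1$. Uniformly in $v$ and $\sigma$,

$$2g(v)=(1-\alpha)\log(\sigma^2+v)+\alpha\log(1+v)+O(1).$$

Let $\sigma\to0$, and compare (3) with its values at $\sigma^2$ and at 1. If $\alpha<1-\kappa$, then $v_+=O(\sigma^2)$. If $\alpha>1-\kappa$, then $v_-$ stays bounded away from 0. Thus $1-\kappa$ is the critical fraction of such gross errors.

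## 4. Concluding remarks

Chen *et al.* (2014) used the fact that $g$ is smallest at 0. With proportionally many predictors the whole curve matters. Under our conditions, its balance against $R$ gives the risk, its slope at the balance point gives the precision available for selection, and ignorance of the error law costs nothing to first order.

The results have several limits. They hold for each fixed pair of laws, and not uniformly over laws. At the countably many ratios where $v_-<v_+$, the bounds do not meet. Theorems 2 and 3 need independent predictors. Finally, the lists in Section 2.3 have exponential size, so we report no numerical study and make no claim about polynomial-time methods.

## Appendix

**Conditions.**

(a) $p/n\to\kappa\in(0,\infty)$. The matrix $X$ is independent of $(\beta,\epsilon)$. Its entries are i.i.d. from a fixed sub-Gaussian law with mean 0 and variance 1.

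(b) The errors are the first $n$ terms of a fixed stationary ergodic sequence with $E\log(1+|\epsilon_1|)<\infty$ and $g(0)>-\infty$.

(c) $\beta_j=\theta_j/\sqrt d$ with non-random $d$ and $d/p\to1$. Here $(\theta_j)$ is a fixed stationary ergodic sequence, independent of the errors, with $E\theta_1^4<\infty$.

We use four known facts.

(F1) For square-integrable $U$ and data $\mathcal D$, the derivative of $s\mapsto I(U;\sqrt sU+N\mid\mathcal D)$ is $\frac12E|U-E(U\mid\sqrt sU+N,\mathcal D)|^2$ (Guo *et al.*, 2005). It is non-increasing in $s$. For a non-degenerate scalar $U$ without data, it is strictly decreasing.

(F2) If a stationary ergodic sequence has joint densities $f_n$ with finite entropies and a finite entropy rate, then $-n^{-1}\log f_n$, evaluated at the sample, converges almost surely to that rate (Barron, 1985). We apply this only after adding normal noise. The variables are then bounded below, and Scheffé's lemma gives convergence in $L^1$.

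(F3) Let an $m\times p$ matrix, $m\ge p$, have entries as in (a). For $x>0$, its least singular value is at most $x(\sqrt m-\sqrt{p-1})$ with probability at most $(Cx)^{m-p+1}+e^{-m/C}$ (Rudelson & Vershynin, 2009). Also, $\|X\|\le C\sqrt n$ with probability tending to 1.

(F4) If $\xi$ is a log-likelihood ratio evaluated under the law in its numerator, then $E\xi^-\le1$. Hence $P(\xi>x)\le(E\xi+1)/x$ for $x>0$.

**Lemma 1.** *Let $U$ be the first $n$ terms of a stationary sequence with a finite logarithmic moment and entropy rate $\bar h>-\infty$. For each $\eta>0$ there is $C_\eta$ such that, for all $n$ and all random vectors $\Delta$,*

$$-E\log q_n(U+\Delta)\le n(\bar h+\eta)+C_\eta\sqrt n\,E|\Delta|+C_\eta.$$

*In particular, the Kullback–Leibler divergence of the law of $U$ from $q_n$ is $o(n)$, and $g$ is continuous at 0.*

*Proof.* Choose $k$ with $h(U_1,\dots,U_k)\le k(\bar h+\eta/2)$. The divergence of this block from $\chi_k$ is finite. By the Donsker–Varadhan formula, it is the supremum of $E\varphi-\log\int e^\varphi\chi_k$ over bounded continuous $\varphi$. By bounded convergence and uniform approximation, the supremum over $\mathcal C_k$ is the same. So some $r_j$ has $-E\log r_j(U_1,\dots,U_k)\le k(\bar h+\eta)$.

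The inequality follows because $q_n\ge2^{-j}r_j^{(n)}$ and $\log r_j^{(n)}$ is Lipschitz with constant $O(\sqrt n)$. The last two claims follow from $h(U)\ge n\bar h$ and $h(U+\Delta)\le-E\log q_n(U+\Delta)$. □

The next lemma is a discrete form of the adaptive interpolation of Barbier & Macris (2019), with the two paths used by Barbier *et al.* (2019).

**Lemma 2.** *Let $F(t,w,\lambda)$ be continuously differentiable on*

$$\mathcal Q=[0,1]\times[w_0,w_0+B+1]\times[\lambda_0,\lambda_0+B+1].$$

*Suppose that $J=2\partial_wF$ and $M=2\partial_\lambda F$ take values in $[0,B]$, that $J$ is non-decreasing in $\lambda$, and that $M$ is non-decreasing in $w$ and non-increasing in $\lambda$. Let $g$ and $i$ be concave with slopes in $[0,B/2]$, and put*

$$\Omega=\min_{0\le v\le B}\max_{0\le a\le B}\{g(w_0+v)+i(\lambda_0+a)-av/2\}.$$

*Then, for $0<\delta<1$,*

$$|F(1,w_0,\lambda_0)-\Omega|\le\sup_{w,\lambda}|F(0,w,\lambda)-g(w)-i(\lambda)|+2B\delta+\frac1{\delta^2}\int_{\mathcal Q}\Big|\partial_tF-\frac{JM}2\Big|.$$

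*Proof.* Start at $t=1$, with $(w,\lambda)$ uniform on $[w_0,w_0+\delta]\times[\lambda_0,\lambda_0+\delta]$, and make $m$ steps. In each step, first add $a/m$ to $\lambda$, then add $v/m$ to $w$, and then subtract $1/m$ from $t$. Use one of two rules, evaluating $J$ and $M$ at the current point each time.

* Rule 1 takes $a=J$, and takes $v$ to be a fixed minimizer in $\Omega$.
* Rule 2 takes $a=A(M)$ and $v=M$. Here $A(v)$ is the smallest maximizer of $i(\lambda_0+a)-av/2$ on $[0,B]$, which is non-increasing in $v$.

Each move adds to one coordinate a non-decreasing function of that coordinate. Such a map has a 1-Lipschitz inverse in that coordinate. Hence the density of $(w,\lambda)$ never exceeds $\delta^{-2}$.

Let a bar denote the average over the steps. By uniform continuity of $\nabla F$, as $m\to\infty$,

$$F({\rm start})-F({\rm end})=\overline{\partial_tF-JM/2}+\tfrac12\overline{(J-a)(M-v)}-\tfrac12\overline{av}+o(1).$$

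The first term has mean absolute value at most $\delta^{-2}\int_{\mathcal Q}|\partial_tF-JM/2|+o(1)$. The second is $o(1)$ under both rules. So, up to the error in the statement, $F(1,w_0,\lambda_0)$ equals the mean of

$$g(w_0+\bar v)+i(\lambda_0+\bar a)-\overline{av}/2.$$

Under Rule 1 this is at most $\Omega$. Under Rule 2, concavity shows that it is at least the average of $g(w_0+v)+i(\lambda_0+a)-av/2$, which is at least $\Omega-o(1)$. □

For random $\beta$, put $W_\lambda=\sqrt{n\lambda}\,\beta+N$ and

$$F_n(\lambda)=\frac1n\{h(Y\mid X,W_\lambda)+I(\beta;W_\lambda)\},\qquad M_n(\lambda)=E|\beta-E(\beta\mid X,Y,W_\lambda)|^2.$$

We write $f(\cdot)$ for densities and conditional densities.

**Lemma 3.** *Assume* (a) *and* (b). *Let $\beta$ be independent of $\epsilon$, with $\sup_{n,j}E(\sqrt p\beta_j)^4<\infty$ and $|\beta|^2\to\rho$ in probability. Suppose that, for each $\lambda\ge0$,*

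$$n^{-1}\log\{f(W_\lambda\mid\beta)/f(W_\lambda)\}\to i(\lambda)\quad\text{in }L^1, \tag{9}$$

*where $i(\lambda)$ is non-random. Put $\bar R(v)=\sup_{a\ge0}\{i(a)-av/2\}$. Then*

$$F_n(\lambda)\to\min_{v\ge0}\{g(v)+\bar R(v)+\lambda v/2\}. \tag{10}$$

*If $v_-$ is the smallest minimizer at $\lambda=0$, then*

$$\liminf M_n(0)\ge v_-,\qquad \limsup M_n(\lambda)\le v_-\quad\text{for each }\lambda>0. \tag{11}$$

*Condition* (c) *implies the hypotheses on $\beta$, with $\bar R=\kappa R$.*

*Proof.* By (F1), $i$ is concave with slopes in $[0,\rho/2]$. Fix $w_0>0$, $\lambda_0\ge0$ and $B>\max(\rho,1/w_0)$. In Steps 1–4, suppose that $X$ is normal and $|\beta|^2\le B$. Let $\mathcal Q^+$ be $\mathcal Q$ with the upper limit of $w$ multiplied by $e^2$. Constants $C$ are uniform in $n$ and on $\mathcal Q^+$.

*Step 1: an interpolating model.* For $z=(t,w,\lambda)$, let the data be $X$, $W_\lambda$ and $Y_z=\sqrt tX\beta+\sqrt wZ+\epsilon$. For a candidate value $(b,e)$ of $(\beta,\epsilon)$, put

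$$\tilde Z=Z+\{\sqrt tX(\beta-b)+\epsilon-e\}/\sqrt w,\qquad\tilde N=N+\sqrt{n\lambda}(\beta-b).$$

With $P$ the law of $(\beta,\epsilon)$, define

$$\mathbb F(z)=\tfrac12\log(2\pi w)-\frac{|N|^2}{2n}-\frac1n\log\int e^{-|\tilde Z|^2/2-|\tilde N|^2/2}\,dP(b,e).$$

This equals $-n^{-1}\log\{f(Y_z,W_\lambda\mid X)/f(W_\lambda\mid\beta)\}$. By (F2) and (9),

$$\mathbb F(0,w,\lambda)\to g(w)+i(\lambda)\quad\text{in }L^1. \tag{12}$$

Let $\langle\cdot\rangle$ denote the posterior average over $(b,e)$. For a posterior draw, $(X,b,\tilde Z,\tilde N)$ has the same law as $(X,\beta,Z,N)$. All moment bounds below follow from this identity, so they need no moments of $\epsilon$.

Put $\tau=\frac12\log w$ and $T=1-|\tilde Z|^2/n+Z^\top\tilde Z/n$. Then

$$\frac{\partial\mathbb F}{\partial\sqrt t}=\frac{\langle\tilde Z^\top X(\beta-b)\rangle}{n\sqrt w},\qquad\frac{\partial\mathbb F}{\partial\sqrt\lambda}=\frac{\langle\tilde N^\top(\beta-b)\rangle}{\sqrt n},\qquad\frac{\partial\mathbb F}{\partial\tau}=\langle T\rangle. \tag{13}$$

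These derivatives are bounded in $L^2$. Hence $\mathbb F$ is equicontinuous in $L^1$, and $E|\mathbb F|\le C$ by (12).

The gradients of $\mathbb F$ in $Z$, $N$ and $X$ are

$$\langle\tilde Z\rangle/n,\qquad\sqrt{\lambda/n}\,(\beta-\langle b\rangle),\qquad\sqrt{t/w}\,\langle\tilde Z(\beta-b)^\top\rangle/n.$$

The Gaussian Poincaré inequality therefore gives

$$E\{\mathbb F-E(\mathbb F\mid\beta,\epsilon)\}^2\le C/n. \tag{14}$$

*Step 2: conditioning on a label.* Ergodicity supplies no concentration inequality in $(\beta,\epsilon)$. Instead, we remove the remaining fluctuation by conditioning.

Fix $\alpha\in(0,1)$. Choose a finite grid, independent of $n$, such that each $z\in\mathcal Q^+$ has a grid point $z'$ with $E|\mathbb F(z)-\mathbb F(z')|\le\alpha$. Let $K$ be the vector of integers $\lfloor E\{\mathbb F(z')\mid\beta,\epsilon\}/\alpha\rfloor$ over the grid. Its coordinates have bounded absolute means, so its Shannon entropy ${\rm Ent}(K)$ is bounded in $n$.

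Define $\mathbb F^K$ by replacing $P$ with the conditional law of $(\beta,\epsilon)$ given $K$. Write $E_K$ for expectation given $K$, and put $F^K=E_K\mathbb F^K$. By Bayes' formula,

$$n(\mathbb F-\mathbb F^K)=\log\{P(K\mid{\rm data})/P(K)\},$$

so $E|\mathbb F-\mathbb F^K|\le2\,{\rm Ent}(K)/n$. By (14), $\mathbb F^K(z)$ is then within $2\alpha+o(1)$, in $L^1$, of a function of $K$. Therefore

$$\sup_{z\in\mathcal Q^+}E|\mathbb F^K(z)-F^K(z)|\le4\alpha+o(1). \tag{15}$$

Given $K$, the variables $X$, $Z$ and $N$ are still standard normal and independent of $(\beta,\epsilon)$. The vectors $\beta$ and $\epsilon$ may now be dependent, but the next two steps do not use their independence. In those steps, $\langle\cdot\rangle$ also conditions on $K$.

*Step 3: derivatives of $F^K$.* By (13) and (F1),

$$J:=2\partial_wF^K=\frac{E_K|\langle\tilde Z\rangle|^2}{nw},\qquad M:=2\partial_\lambda F^K=E_K|\beta-\langle b\rangle|^2.$$

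Both lie in $[0,B]$. They have the monotonicity required in Lemma 2, because increasing $w$ or decreasing $\lambda$ amounts to adding independent noise to the data.

Since $E_K\langle\tilde Z^\top Xb\rangle=E_K(Z^\top X\beta)=0$, we have $\partial_tF^K=E_K(\langle\tilde Z\rangle^\top X\beta)/(2n\sqrt{tw})$. With $D=\beta^\top(\beta-b)$,

$$\sum_j\beta_j\frac{\partial\langle\tilde Z_i\rangle}{\partial X_{ij}}=\sqrt{t/w}\,\big\langle D\,(1-\tilde Z_i^2+\langle\tilde Z_i\rangle\tilde Z_i)\big\rangle.$$

Gaussian integration by parts gives

$$\partial_tF^K=\frac{E_K\langle D\bar T\rangle}{2w},\qquad\bar T=1-\frac{|\tilde Z|^2}n+\frac{\langle\tilde Z\rangle^\top\tilde Z}n.$$

The three derivatives are continuous on $\mathcal Q$ by uniform integrability.

Now $E_K\langle D\rangle=M$ and $|D|\le2B$. Also, $\bar T$ is the conditional mean of $T$ given $K$, the data and the posterior draw. By Jensen's inequality,

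$$|\partial_tF^K-JM/2|\le(B/w)\,E_K\langle|T-wJ|\rangle. \tag{16}$$

*Step 4: concentration of $T$.* Differentiating (13) once more gives

$$\partial_\tau^2\mathbb F^K=n^{-1}\langle(2\tilde Z-Z)^\top(\tilde Z-Z)\rangle-n\langle(T-\langle T\rangle)^2\rangle.$$

The first term has absolute mean at most 6, and $E\,\partial_\tau\mathbb F^K\in[0,1]$. Integrating over the range of $\tau$ in $\mathcal Q^+$ yields

$$\int E\langle(T-\langle T\rangle)^2\rangle\,d\tau\le C/n,\qquad\int E|\partial_\tau^2\mathbb F^K|\,d\tau\le C. \tag{17}$$

Regard $\Gamma=\mathbb F^K-F^K$ as a function of $\tau$. Then $\Gamma'=\langle T\rangle-wJ$, and

$$|\Gamma'(\tau)|\le\frac{|\Gamma(\tau+\sqrt\alpha)-\Gamma(\tau)|}{\sqrt\alpha}+\int_\tau^{\tau+\sqrt\alpha}|\Gamma''|.$$

Combining this with (15)–(17), we obtain

$$E\int_{\mathcal Q}|\partial_tF^K-JM/2|\le C\sqrt\alpha+o(1),$$

where $C$ does not depend on $\alpha$.

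By (12), $F^K(0,w,\lambda)\to g(w)+i(\lambda)$ in $L^1$. These functions are uniformly Lipschitz, so the supremum in Lemma 2 tends to 0 in mean. Apply Lemma 2 to $F^K$ and take expectations. Letting $n\to\infty$, then $\alpha\to0$, and then $\delta\to0$ gives

$$E\mathbb F(1,w_0,\lambda_0)\to\Omega. \tag{18}$$

*Step 5: general designs and unbounded $\beta$.* We use Lindeberg's method, as in Korada & Montanari (2011). The identity in law from Step 1 holds for each fixed value of $X$. The derivative $n\,\partial^3\mathbb F/\partial X_{ij}^3$ is a fixed linear combination of products of posterior averages. Each product contains three factors $(\beta_j-b_j)/\sqrt{w_0}$ and at most three factors $\tilde Z_i$.

By Hölder's inequality, its absolute mean given $X$ is at most $C(E\beta_j^4)^{3/4}\le Cp^{-3/2}$. Replacing the $np$ entries one at a time therefore changes $E\mathbb F$ by $O(p^{-1/2})$. So (18) holds under (a).

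For unbounded $\beta$, condition on $\mathcal E=\{|\beta|^2\le B\}$, whose probability tends to 1. By Bayes' formula, as in Step 2, this preserves (9). At $z=(1,w_0,\lambda_0)$, and for any law of $\beta$,

$$nE\mathbb F(z)-h(\epsilon+\sqrt{w_0}Z)=I(\beta;Y_z,W_{\lambda_0}\mid X)\le n(\lambda_0+1/w_0)E|\beta|^2/2.$$

Conditioning on $\mathcal E$ thus changes this information by at most $\log2+CnE\{(B+|\beta|^2)1_{\mathcal E^c}\}=o(n)$. Hence (18) holds in general.

*Step 6: removing $B$ and $w_0$.* Write $\lambda=\lambda_0$ and $S(v)=\sup_{a\ge0}\{i(\lambda+a)-av/2\}$. For $v\ge\rho$, the inner maximum in $\Omega$ is at $a=0$, so the minimum may be taken over $[0,\rho]$. As $B\to\infty$, monotonicity and compactness show that $\Omega$ tends to $\min_v\{g(w_0+v)+S(v)\}$. This is therefore the limit in (18).

Next,

$$0\le n\{E\mathbb F(1,w_0,\lambda)-F_n(\lambda)\}=I(Z;Y+\sqrt{w_0}Z\mid X,W_\lambda)\le h(\epsilon+\sqrt{w_0}Z)-h(\epsilon),$$

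where the last inequality follows by conditioning on $\beta$ as well. Let $w_0\to0$. Since $g$ is continuous, $F_n(\lambda)\to\min_v\{g(v)+S(v)\}$.

We have $S(v)\le\bar R(v)+\lambda v/2$, with equality for $v\le2i'(\lambda+)$. Beyond that point $S$ is constant and $g$ increases. This proves (10).

*Step 7: the remaining claims.* Since $nF_n(\lambda)=h(Y\mid X)+I(\beta;W_\lambda\mid X,Y)$, (F1) gives

$$M_n(\lambda)\le2\{F_n(\lambda)-F_n(0)\}/\lambda\le M_n(0).$$

By (10), the limit of the middle term lies in $[v(\lambda),v_-]$, where $v(\lambda)$ is any minimizer in (10). Limit points of $v(\lambda)$ as $\lambda\downarrow0$ are minimizers at $\lambda=0$, so $v(\lambda)\to v_-$. This proves (11).

Under (c), $W_\lambda=\sqrt{n\lambda/d}\,\theta+N$. By the second formula in (13), replacing $n\lambda/d$ by its limit $\lambda/\kappa$ changes the left side of (9) by $o(1)$ in $L^1$. Then (F2) gives (9) with $i(\lambda)=\kappa\iota(\lambda/\kappa)$, so $\bar R=\kappa R$. The ergodic theorem gives $|\beta|^2\to E\theta_1^2$. □

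The next lemma shows that kernel entropy ranks candidates by their squared error. The large-bandwidth link between the two is known (Hu *et al.*, 2013). We need it without moments or independence of the errors.

**Lemma 4.** *Assume* (a) *and* (b). *Let $S$ be a set of $m$ rows, and let $\mathcal L$ be a random list of fixed length such that $(\mathcal L,\beta,\epsilon)$ is independent of $(X_i)_{i\in S}$. If $\hat b$ maximizes $V_{S,H}$ over $\mathcal L$, then for every $x>0$,*

$$EL_c(\hat b)\le E\min_{b\in\mathcal L}L_c(b)+e_c(H)+H^2(2x+1/m)+2c|\mathcal L|e^{-mx^2/2}.$$

*Here $e_c(H)\to0$ as $H\to\infty$, and $e_c$ depends only on $c$ and the laws of $\epsilon_1$ and $X_{11}$.*

*Proof.* Condition on $(\mathcal L,\beta,\epsilon)$. Let $G$ be standard normal, and put

$$\phi(u)=\Big|m^{-1}\sum_{j\in S}e^{\mathrm iu\epsilon_j}\Big|^2,\qquad\Delta=(X_1-X_2)^\top(\beta-b)/H,$$

where $X_1$ and $X_2$ denote fresh independent rows. Since $e^{-y^2/2}=Ee^{\mathrm iGy}$,

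$$EV_{S,H}(b)=E[\{\phi(G/H)-1/m\}\cos(G\Delta)].$$

Let $\omega=E_G[\{1-\phi(G/H)\}(4+G^2)]$ and $\Psi(b)=H^2E(1-e^{-\Delta^2/2})$. The inequality $1-\cos(Gy)\le2(4+G^2)(1-e^{-y^2/2})$ gives

$$(1-2\omega)\Psi(b)\le H^2\{E_G\phi(G/H)-EV_{S,H}(b)\}\le\Psi(b)+H^2/m.$$

We have $|b-\beta|^2-C|b-\beta|^4/H^2\le\Psi(b)\le|b-\beta|^2$. Also, $\Psi$ is non-decreasing along rays from $\beta$. Hence $\Psi(b)\ge L_c(b)-Cc^2/H^2$.

Changing one row changes $V_{S,H}$ by at most $2/m$. By McDiarmid's inequality, $|V_{S,H}-EV_{S,H}|\le x$ on all of $\mathcal L$, except with probability at most $2|\mathcal L|e^{-mx^2/2}$. When this holds,

$$L_c(\hat b)\le\min_{\mathcal L}L_c+2\omega c+Cc^2/H^2+H^2(2x+1/m),$$

the case $\omega>1/2$ being trivial.

Finally, stationarity gives $E\{1-\phi(u)\}\le2E(1-\cos u\epsilon_1)$. By dominated convergence, $E\omega\to0$ as $H\to\infty$, uniformly in $S$. □

The last lemma uses the rejection sampling principle that $e^{o(n)}$ draws from one law can simulate a draw from another law at divergence $o(n)$; see Harsha *et al.* (2010).

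**Lemma 5.** *Assume* (a)–(c), *and let $\nu$ be a distribution that depends on $\mathcal D=(X,Y)$. Let $\beta^\circ$ be a function of $\beta$ and independent noise, with conditional law $\mu$ given $\mathcal D$. Suppose that, for some $\gamma>0$ and $\alpha\ge0$,*

$$\limsup E|\beta^\circ-\beta|^2\le\alpha,\qquad\limsup P\Big\{\frac{d\mu}{d\nu}(\beta^\circ)>e^{\gamma n}\Big\}\le\alpha. \tag{19}$$

*Draw $\ell$ batches of at least $e^{3\gamma n}$ points from $\nu$, and let $\mathcal L$ list all averages of one point from each batch. Then*

$$\limsup E\min_{b\in\mathcal L}L_c(b)\le(1+1/\ell)(\sqrt{v_-}+2\sqrt\alpha)^2+c\ell\alpha.$$

*Proof.* Fix $\lambda>0$, and let $\mu_\lambda$ be the law of $\beta^\circ$ given $(\mathcal D,W_\lambda)$. The mean of $\log(d\mu_\lambda/d\mu)(\beta^\circ)$ is

$$I(\beta^\circ;W_\lambda\mid\mathcal D)\le I(\beta;W_\lambda)\le n\lambda E|\beta|^2/2.$$

Put $\mathcal G=\{d\mu_\lambda/d\nu\le e^{2\gamma n}\}$. By (F4) and (19), $E\mu_\lambda(\mathcal G^c)\le\alpha+C\lambda/\gamma+o(1)$.

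Condition on $(\mathcal D,W_\lambda)$. Scan a batch, and accept each point $b$ with probability $e^{-2\gamma n}(d\mu_\lambda/d\nu)(b)1_{\mathcal G}(b)$. Some point is accepted with probability at least $1-\exp\{-e^{\gamma n}\mu_\lambda(\mathcal G)\}$. The first accepted point then has law $\mu_\lambda(\cdot\mid\mathcal G)$.

We can therefore construct an exact draw from $\mu_\lambda$ that belongs to the batch, except with probability at most $\mu_\lambda(\mathcal G^c)+e^{-\gamma n}$. Do this for each batch. The resulting draws are conditionally independent of each other and of $(\beta,\beta^\circ)$. Their average $\bar b$ satisfies

$$E|\bar b-\beta^\circ|^2=(1+1/\ell)\,E|\beta^\circ-E(\beta^\circ\mid\mathcal D,W_\lambda)|^2.$$

By (11) and the triangle inequality in $L^2$,

$$\limsup E|\bar b-\beta|^2\le(1+1/\ell)(\sqrt{v_-}+2\sqrt\alpha)^2.$$

Also, $P(\bar b\notin\mathcal L)\le\ell(\alpha+C\lambda/\gamma)+o(1)$. Let $\lambda\to0$. □

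***Proof of Theorem 2.*** The lower bound is (11).

For the upper bound, we first show that (5) satisfies (19) for any $\gamma,\alpha>0$. Put $\theta^\circ=\theta+uN^\circ$ and $\beta^\circ=\theta^\circ/\sqrt p$, where $u>0$ and $N^\circ$ is an independent standard normal vector. Then $E|\beta^\circ-\beta|^2\to u^2$.

The distribution $\nu$ is the posterior under the joint density $q_p(\theta^\circ)q_n(Y-X\beta^\circ)$. By the chain rule, the mean divergence of $\mu$ from $\nu$ is at most

$$\{-h(\theta^\circ)-E\log q_p(\theta^\circ)\}+\big[-h(Y\mid X,\theta^\circ)-E\log q_n\{\epsilon+X(\beta-\beta^\circ)\}\big].$$

We have $h(Y\mid X,\theta^\circ)\ge h(\epsilon)\ge ng(0)$. So Lemma 1 bounds the display by $n(\eta+C_\eta u)+o(n)$. Choose $\eta$ small and then $u$ small. Now (F4) gives (19).

Fix $\ell$. The training sample in Step 1 of Section 2.3 has limiting ratio $\kappa_\ell=\kappa\ell/(\ell-1)$. Apply Lemma 5 to it with $\gamma=\ell^{-8}/3$, and let $\alpha\to0$. Then apply Lemma 4 with $H=\ell$ and $x=2\ell^{-3}$. Here $\log|\mathcal L|=n/\ell^7+O(1)$ and $mx^2/2=2n/\ell^7+O(1)$. Hence

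$$\limsup EL_c(b_\ell)\le(1+1/\ell)\,v_-(\kappa_\ell)+e_c(\ell)+4/\ell. \tag{20}$$

Lemma 4, with $S=S_0$, $H=\log n$ and $x=n^{-1/5}$, gives

$$EL_c(\hat\beta)\le EL_c(b_\ell)+o(1). \tag{21}$$

Letting $\ell\to\infty$ and using (4) proves the upper bound.

For the last claim, let $\bar\beta$ be the projection of $\hat\beta$ on the centred ball of radius $r_0=(1+E\theta_1^2)^{1/2}$, and take $c=4r_0^2+1$. On the event $|\beta|\le r_0$,

$$L_c(\hat\beta)\ge|\bar\beta-\beta|^2+\min(|\hat\beta-\bar\beta|^2,1).$$

The complementary event contributes $o(1)$ to the expectations. Therefore

$$v_++o(1)\ge M_n(0)+E|\bar\beta-E(\beta\mid X,Y)|^2+E\min(|\hat\beta-\bar\beta|^2,1). \tag{22}$$

If $v_-=v_+$, then $M_n(0)\to v^*$ and the last two terms tend to 0. □

***Proof of Theorem 1.*** Take the prior $\pi=N(0,\Lambda I_p/p)$, which satisfies (c). Its function $R$ equals $\frac12\{\log(\Lambda/v)+v/\Lambda-1\}$ for $v\le\Lambda$, and 0 for $v>\Lambda$. The corresponding smallest minimizer $v^\Lambda$ thus minimizes

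$$g(v)-\frac\kappa2\log v+\frac{\kappa v}{2\Lambda}\quad\text{over }(0,\Lambda].$$

Comparison with $v_-$ shows that $v^\Lambda\le v_-$ when $\Lambda\ge v_-$, and that $v^\Lambda\to v_-$ as $\Lambda\to\infty$.

*Lower bound.* Project any estimator $\check\beta$ on the centred ball of radius $2\sqrt\Lambda$. The projection has mean squared error at most $EL_{16\Lambda}(\check\beta)+o(1)$ under $\pi$. By (11), that error is at least $v^\Lambda-o(1)$. Let $\Lambda\to\infty$.

*The LAD estimate.* By (F3) and a union bound, there are $\eta,c_0>0$ such that, with probability tending to 1, every matrix obtained by deleting $\lceil\eta n\rceil$ rows of $X$ has least singular value at least $c_0\sqrt n$.

For any $\delta\in\mathbb R^p$, delete the $\lceil\eta n\rceil$ entries of $X\delta$ that are largest in absolute value. The remaining entries are at most $|X\delta|_1/(\eta n)$ in absolute value. Hence $c_0^2n|\delta|^2\le|X\delta|_1^2/(\eta n)$, that is, $|X\delta|_1\ge c_1n|\delta|$ with $c_1=c_0\sqrt\eta$.

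Let $O=\{i:|\epsilon_i|>A\}$. By the ergodic theorem and $\|X\|\le C\sqrt n$, a large constant $A$ makes $\sum_O|X_i^\top\delta|\le c_1n|\delta|/4$ for all $\delta$, with probability tending to 1. For $\delta=\tilde b-\beta$, it follows that

$$0\ge|\epsilon-X\delta|_1-|\epsilon|_1\ge|X\delta|_1-2\sum_O|X_i^\top\delta|-2An\ge c_1n|\delta|/2-2An.$$

So $|\tilde b-\beta|\le4A/c_1$. Hence there are constants $r$ and $r_1$, free of $\beta$ and $\Lambda$, such that with probability tending to 1,

$$\beta\in\mathcal B:=\{b:|X(b-\tilde b)|\le r\sqrt n\}\subset\{b:|b-\beta|\le r_1\}.$$

*Upper bound.* Let $\beta\sim\pi$ and $\beta^\circ=\beta$. On the preceding event, and when $|\beta|\le2\sqrt\Lambda$,

$$\begin{aligned}\frac{d\mu}{d\nu}(\beta)&\le n\,\frac{f(\epsilon)}{q_n(\epsilon)}\,\frac{\pi(\beta)\int_{\mathcal B}q_n(Y-Xb)\,db}{f(Y\mid X)}\\&\le n\,\frac{f(\epsilon)}{q_n(\epsilon)}\,\exp\Big\{\frac{p(4r_1\sqrt\Lambda+r_1^2)}{2\Lambda}\Big\}\,\frac{\int q_n(Y-Xb)\pi(b)\,db}{f(Y\mid X)}.\end{aligned}$$

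The first ratio is at most $e^{o_P(n)}$, by Lemma 1 and (F4). The last ratio has mean at most 1. Thus, for any $\gamma>0$, (19) holds with $\alpha=0$ once $\Lambda$ is large.

Apply this to the training sample for any $\ell$ with $\kappa_\ell<1$. Since $v^\Lambda\le v_-$, Lemmas 4 and 5 give (20) under $\pi$, with the unrestricted $v_-(\kappa_\ell)$.

When the training design has full rank, replacing $Y$ by $Y+Xu$ shifts the conditional law of $b_\ell$ by $u$. Full rank has probability tending to 1. So the risk of $b_\ell$ is constant in $\beta$ up to $o(1)$, and (20) holds uniformly in $\beta$. Inequality (21) is also uniform in $\beta$. Let $\ell\to\infty$ and use (4). □

***Proof of Theorem 3.*** We identify the posterior law of two coefficients by revealing a few others, a device due to Montanari (2008).

*Step 1: perturbing (3).* Here $\iota$ is strictly concave and $\iota(s)\le\frac12\log(1+sE\theta_1^2)$. So for $v>0$ the supremum defining $R(v)$ has a unique maximizer $s(v)$, which is continuous in $v$, and $R'(v)=-s(v)/2$.

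At the interior minimizer $v^*$,

$$g'(v^*+)\ge\kappa s(v^*)/2\ge g'(v^*-).$$

Concavity forces equality. Hence $g$ is differentiable at $v^*$, and $s(v^*)=s^*>0$. By (F1),

$$E\{\theta_1-E(\theta_1\mid\zeta)\}^2=2\iota'(s^*)=v^*. \tag{23}$$

Let $Q$ be continuous with $0\le Q\le4\iota$. For small $\eta\ge0$, put

$$R_\eta(v)=\sup_s\{\iota(s)-\eta Q(s)-sv/2\},\qquad\Omega_\eta(Q)=\min_v\{g(v)+\kappa R_\eta(v)\}.$$

We claim that

$$\{\Omega_0-\Omega_\eta(Q)\}/\eta\to\kappa Q(s^*)\quad\text{as }\eta\downarrow0. \tag{24}$$

Let $v_\eta$ attain $\Omega_\eta(Q)$. For each $s$,

$$\Omega_0\ge g(v_\eta)+\kappa\{\iota(s)-\eta Q(s)-sv_\eta/2\}.$$

So the $v_\eta$ are bounded and their limit points minimize (3), which gives $v_\eta\to v^*$. Let $s_\eta$ attain $R_\eta(v^*)$. The $s_\eta$ are bounded and their limit points attain $R(v^*)$, so $s_\eta\to s^*$. Evaluating the two objectives at $v^*$ and at $v_\eta$ gives

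$$\kappa\eta Q(s_\eta)\le\Omega_0-\Omega_\eta(Q)\le\kappa\eta Q\{s(v_\eta)\},$$

which proves (24).

*Step 2: information about one pair.* Group the coefficients into pairs $\vartheta_l=(\theta_{2l-1},\theta_{2l})$. Fix a measurable $\varphi:\mathbb R^2\to[0,1]$. Given the model variables, generate independent signs $U_l$ with means $\varphi(\vartheta_l)$. Put

$$\Delta(s)=I(U_1;\sqrt s\,\vartheta_1+N),\qquad k=\lfloor\eta p\rfloor,\qquad\mathcal H=(X,Y,\vartheta_1,\dots,\vartheta_k).$$

The chain rule, exchangeability and data processing give

$$I(U_1,\dots,U_k;Y\mid X)\le k\,I(U_{k+1};\mathcal H)\le I(U_{k+1},\dots,U_{2k};Y\mid X,\vartheta_1,\dots,\vartheta_k). \tag{25}$$

Each outer term is a difference of two conditional entropies of $Y$. Apply Lemma 3 given the revealed variables, after subtracting the contribution of the revealed coefficients. The conditional law of $\theta$ is then a product of finitely many types of blocks, whose frequencies converge almost surely. So the hypotheses of Lemma 3 follow from the law of large numbers. The conditional entropies divided by $n$ are bounded, so the limits may be averaged.

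Since $I(\vartheta_1;\sqrt s\,\vartheta_1+N\mid U_1)=2\iota(s)-\Delta(s)$, the outer terms of (25), divided by $n$, tend to

$$\Omega_0-\Omega_\eta(\Delta)\qquad\text{and}\qquad\Omega_\eta(2\iota)-\Omega_\eta(2\iota+\Delta).$$

By (24), both equal $\kappa\eta\Delta(s^*)+o(\eta)$. Hence, if $\eta=\eta_n\to0$ slowly enough,

$$I(U_{k+1};\mathcal H)\to\Delta(s^*). \tag{26}$$

By a diagonal argument, one sequence $\eta_n$ serves for any given countable family of functions $\varphi$.

*Step 3: the posterior law of one pair.* Write $\vartheta=\vartheta_{k+1}$. Then

$$I(U_{k+1};\mathcal H)=E\psi[E\{\varphi(\vartheta)\mid\mathcal H\}]-\psi\{E\varphi(\vartheta)\},\qquad\psi(x)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.$$

The same identity holds for $\Delta(s^*)$, with $\sqrt{s^*}\vartheta+N$ in place of $\mathcal H$.

Apply (26) to $a\varphi$ for all rational $a\in(0,1)$, and compare the power series in $a$. Every subsequential limit law of $E\{\varphi(\vartheta)\mid\mathcal H\}$ has the same even moments as $E\{\varphi(\vartheta)\mid\sqrt{s^*}\vartheta+N\}$. Even moments determine a law on $[0,1]$. Therefore

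$$E\{\varphi(\vartheta)\mid\mathcal H\}\to_dE\{\varphi(\vartheta)\mid\sqrt{s^*}\vartheta+N\}. \tag{27}$$

Rational affine combinations and the Cramér–Wold device give joint convergence for finitely many bounded functions. By truncation in $L^2$, the two coordinates of $\vartheta$ may be included, with convergence of second moments. By exchangeability, the same holds for every pair of indices, with $2k$ other coefficients revealed.

For any selection rule, the expected cost of variable $j$ is at least

$$E\min\{cP(\theta_j=0\mid\mathcal H),\,P(\theta_j\ne0\mid\mathcal H)\},$$

where $\mathcal H$ is taken for a pair containing $j$. Thus (27) proves the lower bound in (ii).

*Step 4: the estimator.* Let $m(\zeta)=E(\theta_1\mid\zeta)$. This function is continuous and strictly increasing, since its derivative is $\sqrt{s^*}\,{\rm Var}(\theta_1\mid\zeta)$.

Choose a pair of distinct indices uniformly at random, and let $j$ be either one. With $\bar\beta$ as in (22), we have $E(\sqrt d\,\bar\beta_j-\theta_j)^2\to v^*$. By (23) and (27), also $E\{\theta_j-E(\theta_j\mid\mathcal H)\}^2\to v^*$. Since $\bar\beta$ is a function of $(X,Y)$ and independent randomness, orthogonality gives

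$$\sqrt d\,\bar\beta_j-E(\theta_j\mid\mathcal H)\to0\quad\text{in }L^2.$$

Let $\varphi_1$ be bounded and measurable, and let $\varphi_2$ be bounded and Lipschitz. By (27), the first two moments of $p^{-1}\sum_j\varphi_1(\theta_j)\varphi_2(\sqrt d\,\bar\beta_j)$ converge to $E[\varphi_1(\theta_1)\varphi_2\{m(\zeta)\}]$ and its square. Since $|\hat\beta-\bar\beta|\to0$ in probability by (22),

$$\frac1p\sum_j\varphi_1(\theta_j)\varphi_2(\sqrt d\,\hat\beta_j)\to_pE[\varphi_1(\theta_1)\varphi_2\{m(\zeta)\}]. \tag{28}$$

*Step 5: calibration.* The augmented design in Section 2.3 satisfies (a) with the same $\kappa$. Compare its shuffled coefficients with $p+r$ i.i.d. coefficients, among which $r$ zeros are chosen at random and called artificial.

Given the number of non-zero coefficients, the two experiments are identical. These numbers are binomial, with $p$ and $p+r$ trials. Their total variation distance tends to 0 because $r=o(\sqrt p)$. We may therefore work in the i.i.d. experiment, where (28) applies because $d/(p+r)\to1$.

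Take $\varphi_1(\theta)=1\{\theta=0\}$ in (28). The artificial columns are a random sample of the null columns, and $r\to\infty$. So the empirical distribution function of their values $\sqrt d\,\hat\beta_j$ converges uniformly, in probability, to the continuous distribution function $F_0$ of $m(N)$. Since $\Phi^{-1}[F_0\{m(\zeta)\}]=\zeta$, part (i) follows from (7) and (28).

Finally, the likelihood ratio of $\theta_1\ne0$ against $\theta_1=0$ is convex in $\zeta$. The Bayes rule based on $\zeta$ therefore selects outside an interval, and the endpoints have probability 0. By (i), the same rule applied to the $z_j$ attains the bound in (ii). □
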